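\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\BH}{\textnormal{BH}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\ps}{p_{\textnormal{Simes}}}

\title{False discovery rates of $t$-tests with unknown covariance, and a logarithmic bound for the Hardy--Littlewood maximal operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

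\begin{document}
\maketitle

\begin{abstract}
We study the Benjamini--Hochberg (BH) procedure applied to $m$ Student $t$-tests with $d$ degrees of freedom, when the errors are Gaussian and their covariance across tests is arbitrary and unknown. For all $m$ and $d$, the Simes test exceeds its level by a factor of at most $\Lambda=C\log(2+\min\{d,\log m\})$, where $C$ is an absolute constant. Consequently, BH at level $\alpha/\{2\Lambda\log(e/\alpha)\}$ controls the false discovery rate at $\alpha$ in finite samples. At a fixed level, this reduces the Benjamini--Yekutieli correction from order $\log m$ to order at most $\log\log m$, however small the sample. The proof rests on a new maximal inequality: the centered Hardy--Littlewood operator has weak $(1,1)$ constant $O(\log d)$, both on the $d$-sphere and for Euclidean balls in $\RR^d$. The classical bound of Stein and Str\"omberg is $O(d)$. For one-sided correlation tests with a Gaussian response, we also show that the worst inflation of the Simes test equals the spherical constant exactly.
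\end{abstract}

\section{Introduction}

A very common use of false discovery rate (FDR) methodology is to measure many correlated outcomes on a few subjects, compute one $t$-test per outcome, and apply the procedure of \citet{bh95}. Finite-sample theory says little about this analysis. The conditional calibration method of \citet{fl22} covers multivariate $t$-statistics whose covariance is known up to a scalar. When the covariance is unknown and the sample is too small to estimate it, the general guarantee is that of \citet{by01}, which divides the level by roughly $\log m$ for $m$ tests.

This article shows that, for Gaussian errors, the inflation is exponentially smaller than that correction allows for. At a fixed level it is at most of order $\log\log m$. It is also at most of order $\log d$, where $d$ is the number of degrees of freedom, no matter how many tests are run. No condition is placed on the correlations, the signals, or the relative sizes of $m$ and $d$.

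Following \citet{fl22}, we condition to remove the nuisance parameters and then bound an integral. Here the conditional problem turns out to be a long-studied one in harmonic analysis: how the weak $(1,1)$ constant of the Hardy--Littlewood maximal operator grows with the dimension. Our main theorem bounds that constant by $O(\log d)$, on spheres and on Euclidean spaces. We do not settle whether it is bounded.

\subsection{Multiple testing and the Simes statistic}

Consider hypotheses $H_1,\ldots,H_m$ with $p$-values $p_1,\ldots,p_m$. Let $\cH_0$ index the $m_0$ true nulls. The $\BH(\alpha)$ procedure rejects the hypotheses with the $R$ smallest $p$-values, where $R$ is the largest $r$ with $p_{(r)}\le \alpha r/m$, or zero if there is none. If $V$ of the rejections are true nulls, then $\FDP=V/(R\vee 1)$ and $\FDR=\EE[\FDP]$.

Write $p^0_{(1)}\le\cdots\le p^0_{(m_0)}$ for the ordered null $p$-values. Their \citet{simes} combination is
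\[
\ps=\min_{k\le m_0}\frac{m_0\,p^0_{(k)}}{k}.
\]
Under the global null, the FDR of $\BH(\alpha)$ equals $\PP(\ps\le\alpha)$.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\subsection{Earlier work on FDR under dependence}

For arbitrary dependence, the level of the Simes test and the FDR of BH can be inflated by the harmonic number $\sum_{k\le m}1/k$, and by no more \citep{hommel,by01}. Positive regression dependence removes this factor but is restrictive for two-sided tests. \citet{fl22} instead calibrate a threshold for each hypothesis, using its correlations with the others.

Some correction is needed even for $z$-tests. \citet{dobriban} gives a two-sided Gaussian example in which BH exceeds its level, and \citet{lei} and \citet{wei} study the possible size of the excess. \citet{wei} also obtains small-level Simes calibration for Student tests under additional conditions. For non-Gaussian $t$-tests, \citet{liushao} prove asymptotic control under weak dependence, with a growing number of signals and with $\log m$ bounded by a power of the sample size. Our concern is a finite-sample bound covering every pair $(m,d)$.

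\subsection{Earlier work on maximal inequalities}

Let $c_d$ be the smallest constant such that
\[
\Big|\Big\{z\in\RR^d:\ \sup_{r>0}\frac{1}{|B(z,r)|}\int_{B(z,r)}|f|>\lambda\Big\}\Big|\le \frac{c_d\|f\|_1}{\lambda}
\]
for all $f\in L^1(\RR^d)$ and $\lambda>0$, where $B(z,r)$ is the Euclidean ball. \citet{ss83} proved $c_d=O(d)$ and asked whether $c_d$ is bounded. For cubes in place of balls the answer is no \citep{aldaz}. On the $d$-sphere, \citet{knopf} obtained $O(d^{3/2})$ and \citet{li} obtained $O(d)$. \citet{naortao} showed that volume growth alone cannot give a bound better than $d\log d$.

The best Euclidean bound of which we are aware is $O(\sqrt d\log d)$, due to \citet{spector}. It combines an $O(\log d)$ bound for the heat maximal operator with a pointwise comparison of ball and heat averages, which costs $\sqrt d$. We cite that preprint from memory, and our proofs do not rely on it. We avoid the comparison by working with the wave equation satisfied by the ball averages themselves.

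\section{FDR control by a maximal inequality}

\subsection{Conditioning on the configuration}

Let $\Sd\subset\RR^{d+1}$ be the unit sphere, with geodesic distance $\dist$ and uniform probability measure $\sigma$. A cap of radius $\theta\in[0,\pi]$ has measure
\[
\Omega(\theta)=\int_0^\theta\sin^{d-1}t\,dt\Big/\int_0^\pi\sin^{d-1}t\,dt=\PP\big(t_d\ge\sqrt d\cot\theta\big).
\]
In the classical geometric description of Student's test \citep[see][]{efron}, the statistic is $\sqrt d\cot\theta$, where $\theta$ is the angle between a test axis $x$ and a data direction $y$. The one- and two-sided $p$-values are then
\[
\pi_1(x,y)=\Omega(\dist(x,y)),\qquad \pi_2(x,y)=2\min\{\pi_1(x,y),\pi_1(x,-y)\}.
\]

\begin{definition}
The null $p$-values are \emph{spherical with $d$ degrees of freedom} if the following holds, possibly on an enlarged probability space. There are random points $(y_i)_{i\in\cH_0}$ in $\Sd$, a point $x\sim\sigma$ independent of them, and a fixed $j\in\{1,2\}$, such that $p_i\ge\pi_j(x,y_i)$ for all $i\in\cH_0$.
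\end{definition}

The joint law of the $y_i$ is unrestricted, and so are the non-null $p$-values. Section~\ref{sec:examples} verifies the definition for $t$-tests with arbitrary Gaussian covariance and for correlation tests.

Given the $y_i$, counting small $p$-values amounts to counting points in a randomly centered cap. We index caps by the logarithm of their measure. For $s<0$ let $B_s(x)$ be the closed cap centered at $x$ with measure $e^s$, and for $s\ge0$ let $B_s(x)=\Sd$. For a finite positive Borel measure $\nu$ with total mass $\|\nu\|$ and an interval $J\subseteq\RR$, define
\[
A(x,s)=e^{-s}\nu(B_s(x)),\qquad M_J\nu(x)=\sup_{s\in J}A(x,s).
\]
Thus $M_\RR$ is the centered Hardy--Littlewood operator on $\Sd$. If $\nu$ is the empirical measure of the $y_i$ and $p_i=\pi_1(x,y_i)$, then
\begin{equation}\label{eq:simesmax}
M_\RR\nu(x)=1/\ps .
\end{equation}

\subsection{Main results}

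\begin{theorem}[Maximal inequality]\label{thm:max}
There is an absolute constant $C_0\ge2$ such that, for every $d\ge1$, every interval $J\subseteq\RR$ of length $N\in[0,\infty]$, every finite positive measure $\nu$ on $\Sd$ and every $\lambda>0$,
\[
\sigma\{M_J\nu\ge\lambda\}\le C_0\log\big(2+\min\{d,N\}\big)\,\frac{\|\nu\|}{\lambda}.
\]
\end{theorem}

We prove this in Section~\ref{sec:proof}, and first derive its consequences.

\begin{theorem}[FDR control]\label{thm:fdr}
Suppose $m_0\ge1$ and the null $p$-values are spherical with $d$ degrees of freedom. Let $\Lambda=C_0\log(2+\min\{d,\log m\})$. For every $\alpha\in(0,1)$:
\begin{enumerate}
\item $\PP(\ps\le\alpha)\le\Lambda\alpha$.
\item The FDR of $\BH(\alpha)$ is at most $\gamma\log(e/\gamma)$, where $\gamma=\min\{1,\Lambda\alpha m_0/m\}$.
\item BH at level $\alpha/\{2\Lambda\log(e/\alpha)\}$ has FDR at most $\alpha$.
\end{enumerate}
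\end{theorem}

\begin{proof}
Condition on the $y_i$. If $\ps\le\alpha$, then for some $k\le m_0$, at least $k$ of the values $\pi_j(x,y_i)$ are at most $t=\alpha k/m_0$.

If $j=1$, let $\nu$ be the empirical measure of the $y_i$; then $A(x,\log t)\ge1/\alpha$. If $j=2$, let $\nu$ be the empirical measure of the $2m_0$ points $\pm y_i$; then $A(x,\log(t/2))\ge1/\alpha$. In both cases $M_J\nu(x)\ge1/\alpha$ for a fixed interval $J$ of length $\log m_0$. Theorem~\ref{thm:max} gives the first claim, which is trivial for $\alpha\ge1$.

The second claim follows by the FDR-linking argument of \citet{su}. When $V\ge1$ we have $p^0_{(V)}\le\alpha R/m$, so $\ps\cdot\FDP\le\alpha m_0/m$. Therefore
\[
\FDR\le\int_0^1\PP\Big(\ps\le\frac{\alpha m_0}{mz}\Big)\,dz\le\int_0^1\min\{1,\gamma/z\}\,dz=\gamma\log(e/\gamma).
\]

For the third claim, put $\ell=\log(e/\alpha)$. The function $\gamma\log(e/\gamma)$ is increasing on $(0,1]$, and at $\gamma=\alpha/(2\ell)$ it equals $\alpha(\ell+\log 2\ell)/(2\ell)\le\alpha$.
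\end{proof}

\begin{remark}
The second claim used only that every rejected $p$-value is at most $\alpha R/m$. It therefore holds for any rejection set with this property, however that set was selected from the data.
\end{remark}

\subsection{The converse, and Euclidean space}

Passing to the maximal operator loses nothing: over all configurations, the statistical and analytic problems have the same answer. Let $c_d^{\,\circ}$ be the smallest constant such that $\sigma\{M_\RR\nu>\lambda\}\le c_d^{\,\circ}\|\nu\|/\lambda$ for all $\nu$ and $\lambda$. Replacing $>$ by $\ge$ does not change it.

\begin{proposition}\label{prop:equiv}
For $m$ null $p$-values $p_i=\pi_1(x,y_i)$, with fixed $y_i\in\Sd$ and $x\sim\sigma$,
\[
\sup_{m,\ y_1,\ldots,y_m,\ \alpha\in(0,1)}\frac{\PP(\ps\le\alpha)}{\alpha}\;=\;c_d^{\,\circ}\;\ge\;c_d .
\]
\end{proposition}

\begin{proof}
Call the supremum $c$. By \eqref{eq:simesmax}, $c\le c_d^{\,\circ}$, and the case $m=1$ shows $c\ge1$. For the reverse inequality we discretize, in the manner of \citet{guzman}. Let $\nu$ be a probability measure and let $\nu_m$ be the empirical measure of $m$ independent draws from it. If $M_\RR\nu(x)>\lambda$, the law of large numbers for a single cap gives $\PP(M_\RR\nu_m(x)>\lambda)\to1$. By Fatou's lemma, for $\lambda>1$,
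\[
\sigma\{M_\RR\nu>\lambda\}\le\liminf_m\EE\,\sigma\{M_\RR\nu_m>\lambda\}\le c/\lambda .
\]
For $\lambda\le1$ the bound is trivial. Hence $c=c_d^{\,\circ}$.

Now let $f\ge0$ be continuous and compactly supported on $\RR^d$. Transplant it to a function $f_\epsilon$ on $\Sd$ by $\Phi_\epsilon(z)=\exp_o(\epsilon z)$, where $\exp_o$ is the exponential map at a fixed point. As $\epsilon\to0$, uniformly on compact sets, $\epsilon^{-1}\dist(\Phi_\epsilon z,\Phi_\epsilon z')\to|z-z'|$, and the pullback of $\sigma$ has density $(1+o(1))\epsilon^d/\mathrm{vol}(\Sd)$. So the average of $f_\epsilon$ over the cap of radius $\epsilon r$ about $\Phi_\epsilon z$ tends to the average of $f$ over $B(z,r)$. Fatou's lemma on each compact set gives the Euclidean inequality with constant $c_d^{\,\circ}$. It extends to all of $L^1$ because ball averages converge under $L^1$ convergence.
\end{proof}

Taking $J=\RR$ in Theorem~\ref{thm:max} now gives the following.

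\begin{corollary}\label{cor:HL}
For every $d\ge1$, $\;c_d\le c_d^{\,\circ}\le C_0\log(2+d)$.
\end{corollary}

\begin{remark}
The factor $\Lambda$ in Theorem~\ref{thm:fdr} cannot be replaced by one, since already $c_1=(11+\sqrt{61})/12>1.56$ \citep{melas}.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Many outcomes with unknown covariance}\label{sec:outcomes}

Let $\mathbf Y=\mathbf X\mathbf B+\mathbf E$, where $\mathbf X$ is a fixed $n\times q$ matrix of rank $q<n$. The rows of the $n\times m$ matrix $\mathbf E$ are independent $N_m(0,\Sigma)$. The covariance $\Sigma$ has positive diagonal but is otherwise arbitrary, and may be singular. Fix a nonzero contrast $a\in\RR^q$. For each column $\beta_i$ of $\mathbf B$ we test $a'\beta_i=0$ by the two-sided $t$-test, or for each column we test $a'\beta_i\le0$ by the one-sided test. This includes one-sample, paired and pooled two-sample tests, with $d=n-q$.

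Let $\mathbf Q$ be a $(d+1)\times n$ matrix with orthonormal rows, indexed from zero. Take row zero to be a positive multiple of $a'(\mathbf X'\mathbf X)^{-1}\mathbf X'$, and let the other rows span the residual space. Then $\xi=\mathbf Q\mathbf E$ has independent $N_m(0,\Sigma)$ rows, and
\[
T_i=\frac{\tau_i+\xi_{0i}}{\big(d^{-1}\sum_{k=1}^d\xi_{ki}^2\big)^{1/2}},
\]
where $\tau_i$ is a positive multiple of $a'\beta_i$.

Draw an independent Haar orthogonal matrix $O$. Set $x=Oe_0$ and $y_i=O\xi_{\cdot i}/|\xi_{\cdot i}|$. The law of $O\xi$ given $O$ does not depend on $O$, so $x$ is uniform and independent of the $y_i$. Removing $\tau_i$ from $T_i$ leaves $\sqrt d\cot\dist(x,y_i)$. The null $p$-values are therefore spherical, and Theorem~\ref{thm:fdr} applies for every $\mathbf B$ and $\Sigma$.

The bound also covers sign errors in two-sided testing. If $T_i$ and $\tau_i$ have opposite signs, removing $\tau_i$ increases $|T_i|$, so $p_i\ge\pi_2(x,y_i)$. Running the proof of Theorem~\ref{thm:fdr} with all $m$ values $\pi_2(x,y_i)$ bounds the directional FDR, with $m_0$ replaced by $m$.

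\subsection{One outcome and many covariates}\label{sec:covariates}

Let a response in $\RR^n$, $n\ge3$, have i.i.d.\ nondegenerate Gaussian entries. We test it against each of $m$ nonconstant covariate vectors by Pearson's correlation test. Suppose the null covariates are \emph{jointly} independent of the response. They may be fixed or random, discrete, and arbitrarily dependent on each other.

After centering and normalizing, all vectors lie on a sphere of dimension $d=n-2$. The response gives a uniform point $x$, the covariates give points $y_i$, and the test statistics are $\sqrt d\cot\dist(x,y_i)$. So the null $p$-values are spherical.

Fixed covariates can realize every configuration $y_1,\ldots,y_m$. By Proposition~\ref{prop:equiv}, the worst ratio $\FDR/\alpha$ for one-sided tests under the global null is exactly $c_{n-2}^{\,\circ}$.

\section{Proof of the maximal inequality}\label{sec:proof}

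As a function of $s$, the ratio $A$ solves a damped wave equation whose damping does not depend on $d$. It can rise abruptly, but it can fall no faster than $e^{-s}$. We smooth $A$ so that it also rises slowly, at the cost of a constant factor. These two one-sided bounds yield an energy estimate for a fourth root of the smoothed ratio, with constants free of $d$. A decomposition into logarithmically many frequency bands then bounds the supremum.

Below, $\nabla$ and $\Delta$ are the gradient and Laplace--Beltrami operator in $x$, and $\|\cdot\|_p$ is the $L^p(\sigma)$ norm. Subscripts $s$ and $t$ on $A$, $F$, $K$, $Y$, $w$ and $u$ denote derivatives. In Sections~\ref{sec:wave} and~\ref{sec:energy} we assume that $d\ge2$ and that $\nu$ has a smooth density, with total mass $\mu$.

\subsection{A damped wave equation}\label{sec:wave}

For $s=\log\Omega(\theta)<0$, define
\[
b(s)=\Big(\frac{\Omega(\theta)}{\Omega'(\theta)}\Big)^2=\Big(\frac{d\theta}{ds}\Big)^2,\qquad
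\kappa(s)=\frac{b'(s)}{b(s)},\qquad
\delta(s)=\frac2d+\frac4{|s|}.
\]
The next lemma, proved in Appendix~\ref{app:proofs}, says that $b$ varies slowly.

\begin{lemma}\label{lem:cap}
The function $b$ is nondecreasing and tends to infinity as $s\uparrow0$. For $s\le-2$, we have $0\le\kappa(s)\le\delta(s)$ and $|\kappa'(s)|\le\delta(s)$.
\end{lemma}

Set $\eta=1/8$ and average $A$ over larger caps:
\[
K(x,s)=\eta\int_s^\infty e^{-\eta(t-s)}A(x,t)\,dt,\qquad Y=K_s+K_{ss}.
\]
Both functions are smooth on $\Sd\times(-\infty,0)$.

\begin{lemma}\label{lem:K}
For $s<0$ we have $\|K\|_1\le\mu$, $\|Y\|_1\le\mu$, and
\begin{equation}\label{eq:pointwise}
-K\le K_s\le\eta K,\qquad A\le9K,\qquad \sqrt b\,|\nabla K|\le2K .
\end{equation}
Moreover, $K_s+K_{ss}-b\Delta K=G$, where
\begin{equation}\label{eq:G}
G(x,s)=\int_s^0k(s,t)\,Y(x,t)\,dt,\qquad k(s,t)=\kappa(t)\frac{b(s)}{b(t)}e^{-\eta(t-s)} .
\end{equation}
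\end{lemma}

\begin{proof}
For $s<0$, let $F(x,s)\ge0$ be the mean of the density over the boundary of $B_s(x)$. Put $F=0$ for $s>0$. Then $A+A_s=F$, and $\|A\|_1,\|F\|_1\le\mu$. Hence $\|K\|_1\le\mu$ and
\begin{equation}\label{eq:Ks}
K_s=\eta(K-A),\qquad K+K_s=\eta\int_s^0e^{-\eta(t-s)}F(t)\,dt\ge0 .
\end{equation}
These give $-K\le K_s\le\eta K$ and $A\le(1+1/\eta)K=9K$. Differentiating the second identity gives
\begin{equation}\label{eq:Y}
Y=\eta(K+K_s)-\eta F,
\end{equation}
so $Y$ is bounded and $\|Y\|_1\le2\eta\mu\le\mu$.

A cap whose center moves by $h$ stays inside the original cap enlarged by $h$. Thus $|\nabla\nu(B_t(x))|$ is at most the derivative of $\nu(B_t(x))$ with respect to the radius. For $s\le t<0$ this gives
\[
|\nabla A(t)|\le F(t)/\sqrt{b(t)}\le F(t)/\sqrt{b(s)}.
\]
For $t\ge0$, $A$ is constant in $x$. By \eqref{eq:Ks}, $\sqrt b\,|\nabla K|\le K+K_s\le2K$.

Averaging over caps commutes with $\Delta$. The divergence theorem therefore gives the classical Darboux equation, in the form
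\[
\Delta A=\frac{\Omega'}{\Omega}\,\partial_\theta F=\frac{F_s}{b}\qquad(s<0).
\]
By \eqref{eq:Y}, $\eta F_t=\eta Y-Y_t$. Consequently
\[
\Delta K(s)=-\int_s^0\frac1{b(t)}\,\partial_t\big\{e^{-\eta(t-s)}Y(t)\big\}\,dt
=\frac{Y(s)}{b(s)}-\int_s^0\frac{\kappa(t)}{b(t)}e^{-\eta(t-s)}Y(t)\,dt .
\]
The boundary term at $t=0$ vanishes because $b\to\infty$ there. Multiplying by $b(s)$ proves \eqref{eq:G}.
\end{proof}

\subsection{The energy estimate}\label{sec:energy}

For $J=[s_0,s_1]\subset(-\infty,0)$ and a smooth function $u$ on $\Sd\times J$, define
\[
\cE(u)=\sup_{s\in J}\big(\|u\|_2^2+\|u_s\|_2^2\big)
+\int_J\Big(\|u_s\|_2^2+b\|\nabla u\|_2^2+\|u_s+u_{ss}-b\Delta u\|_1\Big)\,ds .
\]
Taking a small power of a positive solution is a familiar device for parabolic equations \citep{moser}. For the wave equation, the usual identity controls only the \emph{difference} between the spatial and temporal energies. We use \eqref{eq:pointwise} to show that the temporal energy is at most half the spatial one, up to error terms.

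\begin{proposition}\label{prop:energy}
Suppose $\mu\le1$ and $\delta\le1/16$ on $J$. Let $\omega=\int_J\delta^2\,ds$ and $w=(1+K)^{1/4}$. Then
\[
\cE(w-1)\le C(\mu+\omega).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:K} and the chain rule,
\begin{equation}\label{eq:w}
w_s+w_{ss}-b\Delta w=\frac3w\big(b|\nabla w|^2-w_s^2\big)+g,\qquad g=\frac{G}{4w^3},
\end{equation}
and
\begin{equation}\label{eq:rate}
-\frac14\le\frac{w_s}{w}\le\frac\eta4 .
\end{equation}
Since $w\ge1$ and $K\le w^4$, \eqref{eq:pointwise} also gives
\begin{equation}\label{eq:slice}
(w-1)^2\le w^2-1\le K,\qquad |ww_s|\le K,\qquad w_s^2+b|\nabla w|^2\le\frac{5K^2}{16w^6}\le K .
\end{equation}
So at any fixed $s$, each quantity in \eqref{eq:slice} has integral at most $\mu$. Write
\[
P(s)=\|w_s\|_2^2,\quad Q(s)=b\|\nabla w\|_2^2,\quad
\bar P=\int_JP,\quad \bar Q=\int_JQ,\quad \Gamma=\int_J\|wg\|_1\,ds .
\]

\paragraph{Step 1: The difference of the energies.}
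Multiply \eqref{eq:w} by $w$ and integrate over the sphere. With $D(s)=\frac12\int(w^2-1)\,d\sigma$, the left side is $D'+D''-P+Q$. Hence
\[
D'+D''=2(Q-P)+\int wg\,d\sigma .
\]
By \eqref{eq:slice}, $|D|$ and $|D'|$ are at most $\mu$. Integrating over $J$ gives
\begin{equation}\label{eq:diff}
\bar Q-\bar P\le C(\mu+\Gamma).
\end{equation}

\paragraph{Step 2: The ratio of the energies.}
Multiply \eqref{eq:w} by $w_s$ and integrate over the sphere. Using $Q'=\kappa Q+2b\int\nabla w\cdot\nabla w_s\,d\sigma$ and then \eqref{eq:rate},
\begin{align*}
P+\tfrac12(P+Q)'-\tfrac12\kappa Q
&=3\int\frac{w_s}{w}\big(b|\nabla w|^2-w_s^2\big)\,d\sigma+\int w_sg\,d\sigma\\
&\le\tfrac34\eta\,Q+\tfrac34P+\tfrac14\|wg\|_1 .
\end{align*}
Rearranging,
\[
P+2(P+Q)'\le(3\eta+2\kappa)Q+\|wg\|_1 .
\]
The assumption on $\delta$ forces $s_1\le-2$, so Lemma~\ref{lem:cap} gives $3\eta+2\kappa\le1/2$. Integrating over $J$ yields $\bar P\le\bar Q/2+2\mu+\Gamma$. Together with \eqref{eq:diff},
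\begin{equation}\label{eq:sum}
\bar P+\bar Q\le C(\mu+\Gamma).
\end{equation}

\paragraph{Step 3: The error term.}
Fix $s\in J$ and split the integral \eqref{eq:G} at $s_1$. Since $\kappa/b=-(1/b)'$ and $b(s)\le b(s_1)$,
\[
\int_{s_1}^0k(s,t)\,dt\le e^{-\eta(s_1-s)} .
\]
So the part with $t>s_1$ has $L^1$ norm at most $\mu e^{-\eta(s_1-s)}$. For the other part, integration by parts gives
\[
\int_s^{s_1}k\,(K_t+K_{tt})\,dt=\big[kK_t\big]_{t=s}^{t=s_1}+\int_s^{s_1}(k-\partial_tk)K_t\,dt .
\]
Here $\partial_tk=(\kappa'-\kappa^2-\eta\kappa)(t)\,\{b(s)/b(t)\}\,e^{-\eta(t-s)}$. By Lemma~\ref{lem:cap},
\[
|G(s)|\le\delta(s)|K_s(s)|+4\int_s^{s_1}\delta(t)e^{-\eta(t-s)}|K_t(t)|\,dt+r(s),
\]
with a remainder satisfying $\|r(s)\|_1\le2\mu e^{-\eta(s_1-s)}$.

By \eqref{eq:rate}, $w(t)^2\le e^{\eta(t-s)/2}w(s)^2$ for $t\ge s$. Therefore
\[
\frac{|K_t(t)|}{4w(s)^2}\le e^{\eta(t-s)/2}\,w(t)|w_t(t)| .
\]
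Now use $|wg|=|G|/(4w^2)$, integrate in $x$ and $s$, and exchange the $s$ and $t$ integrals. Because $\|w\|_2^2\le1+\mu\le2$, Cauchy--Schwarz gives
\[
\Gamma\le C\mu+C\int_J\delta(t)\|ww_t\|_1\,dt\le C\mu+C\sqrt{\omega\bar P}.
\]

All these quantities are finite. Substituting into \eqref{eq:sum} and absorbing the square root gives $\bar P+\bar Q+\Gamma\le C(\mu+\omega)$. The right side of \eqref{eq:w} has space-time $L^1$ norm at most $3(\bar P+\bar Q)+\Gamma$, and \eqref{eq:slice} bounds the supremum in $\cE$. This proves the claim.
\end{proof}

\subsection{From energy to the supremum}

The next lemma is the main source of the logarithm. Its dyadic decomposition is in the spirit of the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:sup}
Let $u$ be smooth on $\Sd\times J$, where $J=[s_0,s_1]\subset(-\infty,0)$. Let $L\ge2$ be an integer with $2^{L-1}b(s_0)\ge\int_Jb$. Then
\[
\sigma\Big\{\sup_{s\in J}|u|\ge1\Big\}\le CL\,\cE(u).
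\]
\end{lemma}

\begin{proof}
Put $h_j=2^{j-1}b(s_0)$ and define
\[
\Pi_0=I-e^{h_1\Delta},\qquad
\Pi_j=e^{h_j\Delta}-e^{2h_j\Delta}\quad(1\le j<L),\qquad
\Pi_L=e^{h_L\Delta}.
\]
Each operator has norm at most $2$ on $L^1$. Their spectral multipliers are nonnegative and sum to one, so $\sum_j\|\Pi_jf\|_2^2\le\|f\|_2^2$. Let $u^j=\Pi_ju$ and $S=u_s+u_{ss}-b\Delta u$. Since $b$ does not depend on $x$,
\[
u^j_s+u^j_{ss}=b\Delta u^j+\Pi_jS .
\]

For $j=0$, the inequality $(1-e^{-z})^2\le z$ gives $\|u^0\|_2^2\le h_1\|\nabla u\|_2^2\le b\|\nabla u\|_2^2$. Hence
\begin{equation}\label{eq:high}
\int\sup_J|u^0|^2\,d\sigma\le\|u^0(s_0)\|_2^2+\int_J\big(\|u^0\|_2^2+\|u^0_s\|_2^2\big)\,ds\le\cE(u).
\end{equation}

For $j\ge1$, set $\epsilon=1/(3L)$ and $\psi(z)=\sqrt{\epsilon^2+z^2}-\epsilon$. This function satisfies
\[
|z|-\epsilon\le\psi(z)\le\frac{z^2}{2\epsilon},\qquad
|\psi'(z)|\le\min\Big\{1,\frac{|z|}\epsilon\Big\},\qquad
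0\le\psi''\le\frac1\epsilon .
\]
Fix $x$ and let $\Psi(s)=\psi(u^j(x,s))$. Then
\[
(\Psi+\Psi')'=\psi'(u^j)\big(b\Delta u^j+\Pi_jS\big)+\psi''(u^j)|u^j_s|^2 .
\]
So $\Psi+\Psi'\le Z_j(x)$ throughout $J$, where
\[
Z_j=\frac{|u^j(s_0)|^2+|u^j_s(s_0)|^2}{\epsilon}
+\int_J\Big(\frac{b\,|u^j|\,|\Delta u^j|+|u^j_s|^2}{\epsilon}+|\Pi_jS|\Big)\,ds .
\]
Also $\Psi(s_0)\le Z_j$. Integrating $(e^s\Psi)'\le e^sZ_j$ shows that $\Psi\le Z_j$ on $J$. Thus
\begin{equation}\label{eq:band}
\sup_J|u^j|\le\epsilon+Z_j .
\end{equation}

It remains to sum the terms containing $\Delta u^j$. On an eigenspace of $-\Delta$ with eigenvalue $\lambda$, the multiplier of $\Pi_j$ for $1\le j<L$ is at most $z_je^{-z_j}$, where $z_j=h_j\lambda$. The $z_j$ form a dyadic sequence, so $\sum_j(z_j+z_j^3)e^{-2z_j}\le C$. It follows that
\[
\sum_{1\le j<L}\|u^j\|_2\|\Delta u^j\|_2
\le\sum_{1\le j<L}\big(h_j^{-1}\|u^j\|_2^2+h_j\|\Delta u^j\|_2^2\big)\le C\|\nabla u\|_2^2 .
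\]
For the last band, $\|u^L\|_2\|\Delta u^L\|_2\le\|u\|_2^2/h_L$, and $\int_Jb\le h_L$ by assumption. Altogether,
\begin{equation}\label{eq:Z}
\sum_{j=1}^L\|Z_j\|_1\le C\Big(\frac1\epsilon+L\Big)\cE(u)\le CL\,\cE(u).
\end{equation}
By \eqref{eq:band}, if $\sup_J|u|\ge1$ then either $\sup_J|u^0|\ge1/3$ or $\sum_{j\ge1}Z_j\ge1/3$. Markov's inequality, with \eqref{eq:high} and \eqref{eq:Z}, completes the proof.
\end{proof}

\subsection{Completing the proof}

To handle long intervals we use a localization theorem.

\begin{theorem}[\citealp{naortao}]\label{thm:nt}
Let a separable metric space carry a Radon measure $\sigma$ that is positive and finite on balls. Suppose that, for some $n\ge2$, every ball satisfies $\sigma(B(x,(1+1/n)r))\le5\,\sigma(B(x,r))$. Suppose also that for every $r>0$, the centered maximal operator restricted to radii in $[r,nr]$ has weak $(1,1)$ constant at most $W$. Then the unrestricted operator has weak $(1,1)$ constant at most $C(1+W)$.
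\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We begin with a crude bound. We have $A(x,s)\le eA(x,t)$ for $s\le t\le s+1$, and $\|A(t)\|_1\le\|\nu\|$. A union bound over a grid of unit spacing gives
\begin{equation}\label{eq:trivial}
\sigma\{M_J\nu\ge\lambda\}\le e(N+1)\|\nu\|/\lambda .
\end{equation}
With $N=\log m$, this has the order of the Benjamini--Yekutieli correction.

In Steps 1 and 2, $\nu$ has a smooth density with mass $\mu$, and $J$ is compact with $N\le d\log(d+1)$. Put $\ell=\log(2+N)$.

\paragraph{Step 1: Measures of small mass.}
Let $B$ be a large absolute constant, to be chosen. If $d$ is below a threshold $d_0(B)$, then $N$ is bounded and \eqref{eq:trivial} suffices. So we may assume $d\ge64$ and $\ell N/d^2\le1/B$.

The supremum of $A$ over $s\ge-B\ell$ equals its supremum over $[-B\ell,0]$. By \eqref{eq:trivial}, this range adds at most $e(B\ell+1)$ to the constant. So we may also assume $J=[s_0,s_1]$ with $s_1\le-B\ell$ and length at most $N$.

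For $B\ge200$ we then have $\delta\le1/16$ on $J$, and
\[
\omega\le\frac{8N}{d^2}+\frac{32}{B\ell}\le\frac{40}{B\ell},\qquad
\log\frac{b(s_1)}{b(s_0)}\le\int_J\delta\le\frac{2N}{d}+4\ell\le8\ell .
\]
The last step uses $N/d\le2\ell$. This is clear if $N\le d$, and otherwise $N/d\le\log(d+1)\le\ell$. Hence $\int_Jb\le e^{9\ell}b(s_0)$, and Lemma~\ref{lem:sup} applies with $L\le C\ell$.

If $A\ge135$, then $K\ge15$ and $w-1\ge1$. For $\mu\le1$, Proposition~\ref{prop:energy} and Lemma~\ref{lem:sup} therefore give
\[
\sigma\{M_J\nu\ge135\}\le C_1\ell\Big(\mu+\frac{40}{B\ell}\Big),
\]
where $C_1\ge1$ does not depend on $B$. Choose $B=200C_1$ and put $\mu_0=1/(4C_1\ell)\le1$. Then
\begin{equation}\label{eq:half}
\mu\le\mu_0\quad\Longrightarrow\quad\sigma\{M_J\nu\ge135\}\le\tfrac12 .
\end{equation}

\paragraph{Step 2: Random rotations.}
We turn \eqref{eq:half} into a weak-type bound by the argument of \citet{stein61}. Suppose $0<\mu\le\mu_0$. Let $q=\sigma\{M_J\nu\ge135\}$ and $j=\lfloor\mu_0/\mu\rfloor\ge\mu_0/(2\mu)$.

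The sum of $j$ independently Haar-rotated copies of $\nu$ has mass at most $\mu_0$. Its level set contains the union of the $j$ rotated level sets of $\nu$, and that union has expected measure $1-(1-q)^j$. By \eqref{eq:half}, $(1-q)^j\ge1/2$, so $q\le1/j\le2\mu/\mu_0$.

The bound $q\le2\mu/\mu_0$ is trivial for $\mu>\mu_0$. Rescaling $\nu$ gives
\begin{equation}\label{eq:short}
\sigma\{M_J\nu\ge\lambda\}\le C\log(2+N)\,\|\nu\|/\lambda\qquad\text{whenever }N\le d\log(d+1).
\end{equation}
Approximation in $L^1$ and Fatou's lemma extend this to all integrable densities.

\paragraph{Step 3: Long intervals.}
For $a\ge1$ and $0\le at\le\pi$ we have $\sin(at)\le a\sin t$. Thus $\Omega(a\theta)\le a^d\Omega(\theta)$, where $\Omega=1$ beyond $\pi$. So $\Sd$ satisfies the growth condition of Theorem~\ref{thm:nt} with $n=d+1$. Moreover, radii in $[r,nr]$ correspond to values of $s$ in an interval of length at most $d\log(d+1)$.

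By \eqref{eq:short} and Theorem~\ref{thm:nt}, $M_\RR$ has weak $(1,1)$ constant at most $C\log(2+d)$. This and \eqref{eq:short} prove the theorem for integrable densities and all $J$.

\paragraph{Step 4: General measures.}
Let $\nu$ be any finite positive measure. The smooth measures $\nu_\epsilon=e^{\epsilon\Delta}\nu$ have the same mass and converge weakly to $\nu$. For $t>s$, the portmanteau theorem gives $\liminf_{\epsilon\to0}\nu_\epsilon(B_t(x))\ge\nu(B_s(x))$. Hence $M_J\nu\le\liminf_{\epsilon\to0}M_{J+[0,1]}\nu_\epsilon$, and Fatou's lemma finishes the proof.
\end{proof}

\section{Discussion}

For $t$-tests with Gaussian errors, the $\log m$ correction is far from the right order, even when nothing can be learned about the covariance. Our result concerns rates of growth. We have made no attempt to reduce $C_0$, and the value given by the proof is much too large to improve on the Benjamini--Yekutieli procedure at realistic values of $m$.

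\subsection{Can the remaining logarithm be removed?}

We prove no lower bound that grows with $d$. In the model of Section~\ref{sec:covariates}, an absolute bound on the one-sided Simes inflation would show that $c_d$ is bounded, answering the question of Stein and Str\"omberg. The model of Section~\ref{sec:outcomes} could be easier, because its configurations are random linear images of fixed ones and cannot be prescribed.

The constant in Proposition~\ref{prop:energy} is already free of the dimension. An improvement along these lines would have to come from Lemma~\ref{lem:sup}, where the source term $S$ is charged once in each frequency band.

\subsection{Extension: other test statistics}

The argument relies on a diffusion whose generator acts on every null $p$-value through the same one-dimensional operator. Tests based on $F$ statistics with common degrees of freedom have a similar structure and are natural candidates for an extension. Permutation and sign-flip tests would matter more in applications, but their generators are discrete and lack the chain rule used in \eqref{eq:w}. We leave both cases open.

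\begin{thebibliography}{99}

\bibitem[Aldaz(2011)]{aldaz}
J.~M. Aldaz. The weak type $(1,1)$ bounds for the maximal function associated to cubes grow to infinity with the dimension. \emph{Annals of Mathematics}, 173:1013--1023, 2011.

\bibitem[Benjamini and Hochberg(1995)]{bh95}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57:289--300, 1995.

\bibitem[Benjamini and Yekutieli(2001)]{by01}
Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics}, 29:1165--1188, 2001.

\bibitem[de~Guzm\'an(1981)]{guzman}
M.~de Guzm\'an. \emph{Real Variable Methods in Fourier Analysis}. North-Holland, 1981.

\bibitem[Dobriban(2026)]{dobriban}
E.~Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.

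\bibitem[Efron(1969)]{efron}
B.~Efron. Student's $t$-test under symmetry conditions. \emph{Journal of the American Statistical Association}, 64:1278--1302, 1969.

\bibitem[Fithian and Lei(2022)]{fl22}
W.~Fithian and L.~Lei. Conditional calibration for false discovery rate control under dependence. \emph{Annals of Statistics}, 50:3091--3118, 2022. arXiv:2007.10438.

\bibitem[Hommel(1983)]{hommel}
G.~Hommel. Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical Journal}, 25:423--430, 1983.

\bibitem[Knopf(1987)]{knopf}
P.~M. Knopf. Maximal functions on the unit $n$-sphere. \emph{Pacific Journal of Mathematics}, 129:77--84, 1987.

\bibitem[Lei(2026)]{lei}
L.~Lei. How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? Preprint, 2026.

\bibitem[Li(2013)]{li}
H.-Q. Li. Remark on ``Maximal functions on the unit $n$-sphere'' by Peter M. Knopf (1987). \emph{Pacific Journal of Mathematics}, 263:253--256, 2013.

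\bibitem[Liu and Shao(2014)]{liushao}
W.~Liu and Q.-M. Shao. Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Annals of Statistics}, 42:2003--2025, 2014.

\bibitem[Melas(2003)]{melas}
A.~D. Melas. The best constant for the centered Hardy--Littlewood maximal inequality. \emph{Annals of Mathematics}, 157:647--688, 2003.

\bibitem[Moser(1964)]{moser}
J.~Moser. A Harnack inequality for parabolic differential equations. \emph{Communications on Pure and Applied Mathematics}, 17:101--134, 1964.

\bibitem[Naor and Tao(2010)]{naortao}
A.~Naor and T.~Tao. Random martingales and localization of maximal inequalities. \emph{Journal of Functional Analysis}, 259:731--779, 2010.

\bibitem[Simes(1986)]{simes}
R.~J. Simes. An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 73:751--754, 1986.

\bibitem[Spector and Stockdale(2026)]{spector}
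D.~Spector and C.~B. Stockdale. The weak-type $(1,1)$ bound for the Hardy--Littlewood maximal function is $O(\sqrt n\log n)$. Preprint, 2026.

\bibitem[Stein(1961)]{stein61}
E.~M. Stein. On limits of sequences of operators. \emph{Annals of Mathematics}, 74:140--170, 1961.

\bibitem[Stein and Str\"omberg(1983)]{ss83}
E.~M. Stein and J.-O. Str\"omberg. Behavior of maximal functions in $\RR^n$ for large $n$. \emph{Arkiv f\"or Matematik}, 21:259--269, 1983.

\bibitem[Su(2018)]{su}
W.~J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

\bibitem[Wei(2026)]{wei}
Z.~Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:cap}}\label{app:proofs}

The density $\Omega'\propto\sin^{d-1}\theta$ is log-concave, so $\Omega$ is log-concave and $\rho=\Omega/\Omega'=\sqrt b$ is nondecreasing. For $d\ge2$ we have $\Omega'(\pi)=0$, so $b\to\infty$ as $s\uparrow0$.

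Now let $\theta<\pi/2$ and put $\zeta=\tan^2\theta/d$, which is increasing in $\theta$. Integrating the identity
\[
\frac{d}{d\theta}\,\frac{\sin^d\theta}{d\cos\theta}=(1+\zeta)\sin^{d-1}\theta
\]
from $0$ to $\theta$ gives
\begin{equation}\label{eq:mills}
\frac{\tan\theta}{d(1+\zeta)}\le\rho\le\frac{\tan\theta}{d}.
\end{equation}
Let $y=(d-1)\rho\cot\theta$. Then $d\rho/d\theta=1-y$ and $d\theta/ds=\rho$, so
\[
\kappa=2(1-y),\qquad \frac{dy}{ds}=y\Big\{(1-y)-\frac{\rho}{\sin\theta\cos\theta}\Big\}.
\]
By \eqref{eq:mills}, $0\le y\le1$, and both $1-y$ and $\rho/(\sin\theta\cos\theta)$ lie in $[0,\,1/d+\zeta]$. Thus $\kappa$ and $|\kappa'|$ are at most $2/d+2\zeta$.

It remains to show that $\zeta\le2/|s|$ for $s\le-2$. When $\zeta\le1$, \eqref{eq:mills} gives
\[
\frac{d\zeta}{ds}=\frac{2\zeta\rho}{\sin\theta\cos\theta}\ge\frac{2\zeta^2}{1+\zeta}\ge\zeta^2 ,
\]
so $1/\zeta$ has derivative at most $-1$ in $s$. Let $s_*$ be the value of $s$ at which $\zeta=1$. The normal tail function is convex on $[0,\infty)$, so Jensen's inequality gives
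\[
e^{s_*}=\PP(t_d\ge1)\ge\PP(N(0,1)\ge1)>e^{-2}.
\]
For $s\le-2$ we conclude that $1/\zeta\ge1+s_*-s\ge|s|-1\ge|s|/2$. \qed

\end{document}
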